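# Computing the Combinatorial Rank of a Set of Strings Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial rank of a finite set of strings $S$ is the least number of words from which every string of $S$ can be obtained by concatenation. Computing it is the unweighted MINIMUM SUBSTRING COVER problem with no bound on the number of factors, also known as DICTIONARY GENERATION. We show that this **NP**-hard problem is fixed-parameter tractable. Over any alphabet, a deterministic algorithm finds a cover with at most $k$ words, or reports that none exists, in time $(k\log m)^{O(k^3)}\cdot N$, where $N$ is the total length and $m$ the maximum length of the strings. In contrast, the problem is **W[2]**-hard in $k$ when a bound on the number of factors is part of the input.

## 1 Introduction

Suppose that a collection of strings was assembled from a few building blocks, each of which may have been used many times. We see the strings, but neither the blocks nor their boundaries, and we wish to find a smallest set of blocks that explains them.

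Formally, a *cover* of a finite set $S\subseteq\Sigma^+$ is a set $C$ of substrings of its strings such that $S\subseteq C^*$. It is an *$\ell$-cover* if no string needs more than $\ell$ factors. The MINIMUM SUBSTRING COVER problem of Hermelin, Rawitz, Rizzi and Vialette [11] asks for an $\ell$-cover of least weight. With unit weights and $\ell=\infty$, its optimum is the *combinatorial rank* of $S$.

> COMBINATORIAL RANK:
>
> *Instance:* A finite set of strings $S$ and an integer $k$.
>
> *Parameter:* $k$.
>
> *Task:* Find a cover of $S$ with at most $k$ words, or report that none exists.

*Example 1.* Let $u=$ 'abcb' and $v=$ 'bcbabc'. The set $\{uu,uv,vv\}$ has rank 2. Note that $u$ occurs in $vv$ and $v$ occurs in $uu$. Thus, even when a word of the cover is known, its occurrences need not be places where it is used.

We write $N$ for the total length of the strings in $S$ and $m$ for their maximum length. Time bounds refer to the word RAM and assume $k,m\ge2$.

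The problem has two origins. Bodlaender *et al.* [2] considered it in 1995 in the framework of parameterized complexity, as a model for recovering a dictionary of protein domains. In formal language theory, a set whose rank equals its cardinality is called *elementary*, a notion that Ehrenfeucht and Rozenberg [8] used to solve the D0L sequence equivalence problem. Néraud proved that recognizing elementary sets is **coNP**-complete [14], and that rank at most two can be tested in time $O(N\log^2m)$ [15]. Later work gave approximation algorithms [11] and integer programming methods [5] for substring covers, and derived the inapproximability of tokenisation from the hardness of rank [12].

For general $k$, exhaustive search takes time $N^{O(k)}$. To our knowledge, it has remained open whether the exponent can be made independent of $k$. Related problems point in both directions. Finding $k$ words that fit a *prescribed* pattern of concatenations is **W[1]**-hard [3, 9]. On the other hand, Bulteau and Komusiewicz [4] showed that MINIMUM COMMON STRING PARTITION is fixed-parameter tractable. In their problem, however, the parameter bounds the number of factors, while here that number is unbounded.

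We borrow from [4] the ideas of guessing lengths approximately, fixing large blocks first, and treating periodic blocks separately. We also use the primitive sets of Castiglione, Fici and Restivo [6] and the bounded delay property of elementary sets [8]. The facts about them that we need are proved below.

The paper is organized as follows. In Section 2 we show that finding an $\ell$-cover with $k$ words is **W[2]**-hard when $\ell$ is part of the input. The remaining sections solve COMBINATORIAL RANK in time $(k\log m)^{O(k^3)}N$, which is near-linear for every fixed $k$. Section 3 reduces the problem to finding all the places where one word of an optimal cover is used, and Section 4 collects tools on periods. The main step is in Section 5, where we parse the input into $O(k)$ known paths of the automaton of an unknown optimal cover. In Section 6 we extract the uses of one word from this parse.

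## 2 A Parameterized Lower Bound

We first show that the restriction to $\ell=\infty$ cannot simply be dropped. The reduction is from HITTING SET, which is **W[2]**-hard [7]. Given a family $\mathcal F$ of subsets of $\{0,\dots,r\}$, $r\geq 1$, and a parameter $h\ge1$, it asks whether at most $h$ elements meet every set in $\mathcal F$.

For $1\le i\le h$ take letters $a_i,b_i,c_i,d_i,e_i$, and take one more letter $\#$. Put $y_i=b_i^rc_i^r$, $t_{i,u}=a_i^uy_ia_i^{r-u}$ and $\ell=h(r+1)(3r+1)$. The set $S$ consists of all single letters and the following strings:

- $A_i$, which is $a_i^ry_ia_i^r$ padded on the right with $d_i$ to length $\ell+(3r-1)$;
- $B_i$, which is $a_i^ry_ia_i^ry_ia_i^r$ padded with $e_i$ to length $\ell+2(3r-1)$;
- $P_F$ for $F\in\mathcal F$, the concatenation of all $t_{i,u}\#$ with $i\le h$ and $u\in F$, padded with $\#$ to length $\ell+1$.

**Lemma 1.** *$\mathcal F$ has a hitting set of size at most $h$ iff $S$ has an $\ell$-cover of size at most $6h+1$.*

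*Proof.* Compared with factorizing into letters, each use of a word $t$ saves $|t|-1$ factors. If $u_1,\dots,u_h$ hit $\mathcal F$, take all letters and the words $t_{i,u_i}$. Such a word can be used once in $A_i$ and twice in $B_i$, and one of them can be used in each $P_F$.

Conversely, a cover contains all $5h+1$ letters, and each $A_i$ and $B_i$ needs a longer word. Hence there is exactly one longer word $t$ for each $i$. It serves both $A_i$ and $B_i$, so it is a substring of $a_i^ry_ia_i^r$. A power of one letter saves less than $2r$ in $A_i$, which is too little. Any other substring occurs only once in $A_i$, so $|t|\ge3r$ and $t=a_i^uy_ia_i^v$ with $u+v\ge r$. One use of $t$ saves at most $4r-1<6r-2$. Thus $B_i$ contains two disjoint copies, which forces $u+v=r$. So $t=t_{i,u_i}$ for some $u_i$. Every $P_F$ must use one of these words, and then $u_i\in F$. $\square$

**Theorem 1.** *When $\ell$ is part of the input, unweighted* MINIMUM SUBSTRING COVER *is* **W[2]**-*hard parameterized by the size of the cover.*

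## 3 The Splitting Framework

From now on $\ell=\infty$. Our algorithm removes one word at a time without determining where that word begins or ends. To express this, we generalize the problem.

A *segment* is a string $\vdash_i u\dashv_j$, where $u\in\Sigma^*$ and the *markers* $\vdash_i,\dashv_j$ are new letters. An *instance* $I$ is a list of segments. A *solution* consists of a *dictionary* $D\subseteq\Sigma^+$, a *head* $H_i\in{\vdash_i}\Sigma^*$ for each left marker of $I$, and a *tail* $T_j\in\Sigma^*{\dashv_j}$ for each right marker, such that every segment $\vdash_i u\dashv_j$ belongs to $H_iD^*T_j$. Its *size* is $|D|$, and $\mathrm{opt}(I)$ is the least size of a solution.

The initial instance $I_0$ consists of $\vdash_0\dashv_0$ and the segments $\vdash_0s\dashv_0$ for $s\in S$. The first segment forces the head and tail to be bare markers, so $\mathrm{opt}(I_0)$ is the rank of $S$.

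Let $X$ be a nonempty set of positions holding letters of $\Sigma$. To *split* $I$ at $X$, take a new index $t$, insert $\dashv_t\vdash_t$ before each position of $X$, and break the segments between these two markers. Call the result $I/X$. We say that $X$ is *reducing* if $\mathrm{opt}(I/X)<\mathrm{opt}(I)$.

**Lemma 2.**

*(a) A solution of $I/X$ of size $j$ yields a solution of $I$ of size at most $j+1$.*

*(b) Factorize the segments according to some solution, and designate some inner factors, all equal to one word $c$. Suppose the other inner factors take fewer than $\mathrm{opt}(I)$ values. Then the positions at any one fixed offset in the designated factors form a reducing set.*

*(c) A solution of size $0$, if there is one, can be found in linear time.*

*Proof.* For (a), add to the dictionary the word $T_tH_t$ without its markers, unless it is empty. For (b), write $c=c'c''$ according to the offset, and put $T_t=c'{\dashv_t}$ and $H_t={\vdash_t}c''$.

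For (c), we need lengths with $|H_i|+|T_j|=|\sigma|$ for each segment $\sigma$ with markers $\vdash_i,\dashv_j$. Each length must be positive and at most that of the longest common prefix, or suffix, of the segments with its marker. In a connected component of these equations, one length determines all the others, and the bounds confine it to an interval (cf. [3]). $\square$

> **Algorithm** SPLIT$(I,j)$
>
> **Data:** An instance $I$ and a budget $j$.
>
> **Result:** A solution of size at most $j$, or failure.
>
> 1. **if** $I$ has a solution of size $0$ **then return** it.
> 2. **if** $j=0$ **then return** failure.
> 3. **for** each candidate set $X$ computed as in Sections 5 and 6 **do**
> 4. &emsp; **if** SPLIT$(I/X,j-1)$ succeeds **then return** the solution given by Lemma 2(a).
> 5. **return** failure.
>
> **Fig. 1.** The algorithm, called initially with $(I_0,k)$.

The algorithm in Figure 1 never returns an invalid solution. It remains to make one of the candidates reducing whenever $1\le\mathrm{opt}(I)\le k$. Fix such an instance, obtained by at most $k$ splits. It has $O(k)$ distinct markers, total length $O(kN)$, and segments of length at most $m+2$.

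A *guess* is a choice among $(k\log m)^{O(1)}$ options. We will compute a reducing set with $O(k^2)$ correct guesses and in time $k^{O(1)}N$. The candidates are obtained by trying all sequences of guesses, abandoning any computation that becomes undefined or exceeds these bounds. In the analysis we assume that all guesses are correct with respect to one fixed solution, which the algorithm does not know.

**Lemma 3.** *There is an optimal solution with the following properties.*

*(N1) If $E\subseteq\Sigma^+$, $D\subseteq E^*$ and $|E|\le|D|$, then $E=D$. Moreover, no word of $D$ is a prefix or a suffix of another.*

*(N2) No tail has a prefix in $D$.*

*(N3) There are no $i$ and $d\in D$ such that all segments with marker $\vdash_i$ begin with $H_id$.*

*Proof.* Take an optimal $D$ of least total length. A set $E$ as in (N1) is also an optimal dictionary, so all its words are needed to factorize $D$. Its total length is therefore at most that of $D$, with equality only if $E=D$. If $d'\in D$ equalled $du$ or $ud$ with $d\in D$ and $u$ nonempty, replacing $d'$ by $u$ would contradict this.

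Next, delete prefixes in $D$ from the tails until (N2) holds. Now $D$ and the tails form a prefix code, so every segment has a unique factorization. If (N3) fails, then $d$ is the second factor of every segment with marker $\vdash_i$. Append it to $H_i$ and repeat. $\square$

Fix this solution. The factors of the segments are called *blocks*, and the boundaries between consecutive blocks are *cuts*. Every word of $D$ occurs as a block, by optimality. Property (N1) says that $D$ is a primitive set in the sense of [6]. The next lemma is a form of the bounded delay theorem of [8].

**Lemma 4.** *Let $z\in\Sigma^+$ and $d_1,\dots,d_r\in D'\subseteq D$. If $d_1\cdots d_r$ is a prefix of $zzz\cdots$ of length at least $|z|+\sum_{d\in D'}|d|$, then $z\in D^*$.*

*Proof.* We prove the following by induction on $L=\sum|x_i|$. Let $x_1,\dots,x_n$ be nonempty words. If two sequences of indices with different first terms spell strings with a common prefix of length $L$, then at most $n-1$ words generate all the $x_i$.

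Let the first terms be $i$ and $j$, where $x_j=x_ix'$. If $x'$ is empty, omit $x_j$. Otherwise replace $x_j$ by $x'$, replace every $j$ in both sequences by $i,j$, and delete the leading $i$ from both. Both $L$ and the common prefix shrink by $|x_i|$. Exactly one sequence now begins with $j$, so induction applies.

Hence $D'\cup\{z\}\subseteq E^*$ for some $E$ with $|E|\le|D'|$. By (N1), $E\cup(D\setminus D')=D$, and so $z\in D^*$. $\square$

## 4 Periods and Alignment

A string $u$ *has period* $p\geq1$ if any two of its letters at distance $p$ are equal. We write $\mathrm{per}(u)$ for its least period, and call $u$ *repetitive* if $|u|\ge4\,\mathrm{per}(u)$. Within a segment, $[x,y)$ denotes the positions $x,\dots,y-1$, and also the string they spell. Least periods and all occurrences of a pattern can be computed in linear time [13]. We use three standard facts in the spirit of [10].

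**Lemma 5.**

*(a) If $u$ has period $q$ and $ua$ does not, where $a$ is a letter, then $\mathrm{per}(ua)>|u|-q$. The same holds for $au$.*

*(b) Every substring of $u$ of length at least $2\,\mathrm{per}(u)$ has least period $\mathrm{per}(u)$.*

*(c) Distinct occurrences of $u$ start at least $\mathrm{per}(u)$ apart. Inside a string with period $\mathrm{per}(u)$, their distance is a multiple of $\mathrm{per}(u)$.*

*Proof.* (a) Write $ua=w_0\cdots w_n$. A period $r\le n-q$ would give $w_n=w_{n-r}=w_{n-r-q}=w_{n-q}$.

(b) If the substring had a smaller period, we could extend it inside $u$ until that period fails. By (a), the result would have least period greater than $\mathrm{per}(u)$.

(c) The distance is a period of $u$. In the second case, extend the ambient string periodically in both directions. The shift between the occurrences preserves one full period, and hence the whole infinite string. A nonzero remainder modulo $\mathrm{per}(u)$ would then be a smaller period of $u$. $\square$

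An occurrence of $u$ is *located* if the algorithm knows one of its first $p=\mathrm{per}(u)$ positions. If a position within $k^{O(1)}p$ of its start is known, then $O(1)$ guesses locate it: guess a power of two $h\in(p/2,p]$, and then a suitable multiple of $h$. If a located occurrence is repetitive, we can similarly guess a length in $[2p,3p)$. This gives a window of length at least $2p$ inside the occurrence, and hence $p$ itself.

**Lemma 6.** *Two located occurrences of the same string $u$ can be* aligned *with $O(1)$ guesses. That is, we can find the exact difference between their starting positions.*

*Proof.* Let $p=\mathrm{per}(u)$. If $p<4$, guess both starts. Otherwise, by Lemma 5(b) we may truncate $u$ so that $p\le|u|\le2p$. Guess a power of two $h\in(p/8,p/4]$, and a window $y$ of length $2h$ in the first occurrence that starts at a multiple of $h$.

If $\mathrm{per}(y)\le h$, this period fails inside $u$ on the left or on the right of $y$. Guess the side, and extend $y$ to include the first letter at which it fails. By Lemma 5(a), we now have $\mathrm{per}(y)>h$ in either case. The corresponding copy of $y$ in the second occurrence starts within $16h$ of a known position. By Lemma 5(c) there are $O(1)$ candidates for it, and we guess the right one. $\square$

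## 5 Parsing Without the Dictionary

In this section we parse the segments into pieces whose position relative to the blocks is the same wherever they are used.

We work with the usual automaton of a prefix code [1]. Its states are the proper prefixes of the tails and of the words in $D$, together with a *sink*. The empty prefix is the *root*. An *arc* appends one letter, and leads to the root if it completes a word of $D$, or to the sink if it completes a tail. The automaton is deterministic. After its head, each segment traces a path from the root to the sink, and visits the root exactly at the cuts.

The *nodes* are the root, the sink, and the states with at least two outgoing arcs. An *edge* is a nonempty path between nodes with no node in its interior. There are $O(k)$ nodes and edges, and the edges partition the arcs. Periods of a path refer to its label. An *occurrence of an edge* always means a traversal of that edge by the path of a segment.

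**Lemma 7.** *Let $\pi$ be a repetitive path of least period $p$ that avoids the root in its interior. Then no path with period $p$ contains $\pi$ twice.*

*Proof.* Otherwise, by Lemma 5(c), the part between the two starts of $\pi$ is a closed path labelled $z^j$, where $z$ consists of the first $p$ letters of $\pi$. Every closed path visits the root. Hence $z_1^j=d_1\cdots d_r$ for a rotation $z_1$ of $z$, where $d_1,\dots,d_r\in D$ are the words along the closed path. Lemma 4, applied to a high power, gives $z_1\in D^*$. By unique factorization, every $d_i$ has length at most $p$. But by determinism, going repeatedly around the closed path follows $\pi$, so some $d_i$ has length at least $4p$. $\square$

Order the edges by increasing least period, with non-repetitive edges first among those of equal least period. Among repetitive edges of least period $q$, require $e'\prec e$ whenever some path with period $q$ traverses $e$ and later $e'$. This requirement is transitive, since two such paths can be glued along an edge of length at least $q$. It is irreflexive by Lemma 7. We therefore obtain a linear order $\prec$.

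Number the edges in this order and the nodes arbitrarily. Whenever the algorithm meets an edge or a node, it can guess its number. It may be unable to find the next edge, but the following lemma lets it move forward past smaller edges only.

**Lemma 8.** *Let $[a,b)$ be a located occurrence of an edge $e$ that does not end its segment, and let $q=\mathrm{per}(e)$. With $O(k)$ guesses we can compute positions $b\le y_0<\dots<y_r$, $r=O(k)$, and locate the edge occurrence containing $y_r$, called the* successor, *such that:*

*(a) If $e$ is repetitive, then $[a,y_0)$ has period $q$. Otherwise $y_0<b+q$.*

*(b) Each $[y_i,y_{i+1})$ has a period smaller than $q$.*

*(c) Every edge strictly between $[a,b)$ and the successor precedes $e$ in $\prec$.*

*Proof.* If $e$ is not repetitive, guess $y_0\in[b,b+q)$ inside the segment. Otherwise obtain $q$ from a window, and scan to the right for the first position $y_0$ where this period fails. Such a position exists because of the right marker.

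Given $y_i$, let $e_i$ be the edge occurrence containing it, with start $a_i$ and least period $q_i$. Guess whether $y_i-a_i<4q_i$. If so, locate $e_i$ and stop with $r=i$. If not, guess a power of two in $[2q_i,4q_i)$. The window of this length just before $y_i$ reveals $q_i$. Let $y_{i+1}$ be the first position to its right where the period $q_i$ fails. This position lies beyond $e_i$.

Put $q_{-1}=q$. We claim that $q_i<q_{i-1}$ whenever we do not stop at $i$. If $i=0$ and $e$ is not repetitive, then $4q_0\le y_0-a_0<q$. In all other cases, $[a_i,y_i)$ lies in a stretch with period $q_{i-1}$ that fails at $y_i$. If $q_i\ge q_{i-1}$, Lemma 5(a) would give $q_i>(y_i-a_i)-q_{i-1}\ge3q_i$. This proves the claim. Hence $e_0,\dots,e_{r-1}$ belong to distinct edges, so $r=O(k)$, and (a) and (b) hold.

An edge as in (c) lies in $[b,y_0)$ or in some $[a_i,y_{i+1})$. In the latter case its least period is less than $q$. In the former case it is either shorter than $q$, or follows the repetitive edge $e$ on a path with period $q$. In each case it precedes $e$. $\square$

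For every edge it has discovered, the algorithm stores one located occurrence, the *sample*, and a known position in the sample. The arc at this position is the *port* of the edge.

To *register* a located edge occurrence, guess its edge. If that edge has a sample, align the two occurrences. Otherwise make the occurrence the sample, with its port at the known position. Then guess whether it ends its segment; if it does not, apply Lemma 8 and register the successor. In this way every successor becomes aligned with the sample of its own edge.

A state is *named* if it is a node or the source of a port. For each port we guess whether it is the first arc of its edge, and if so which node it leaves. The source of any other port is named after its edge. Thus equality of named states can be tested by comparing names.

The *raw jump* of a discovered edge $e$ is the path that starts at the port in its sample and stops just before the port in the successor. If there is no successor, it stops at the sink. Both ends are known positions. By Lemma 8(c), this path has the following properties.

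(J1) It begins with the port of $e$, and ends in a named state whose name is known.

(J2) Every later occurrence of a port on it belongs to an edge preceding $e$.

**Lemma 9.** *With $O(k)$ guesses we can shorten each raw jump to a nonempty prefix $J_e$, called a* jump, *so that (J1) and (J2) still hold and no jump is a proper suffix of another as a path.*

*Proof.* Treat the edges in increasing order, and let $W$ be the current path for $e$. By (J2), only jumps that are already finished can be proper suffixes of $W$. Deleting such a suffix preserves (J1) and (J2). There may be many deletions, so we must recognize almost all of them without guessing.

Guess for each finished jump whether it is *closing*, meaning that it contains an arc into the root. A sequence $V_1,\dots,V_s$ of finished jumps *fits* if it forms a path that ends in the same state as $W$ and whose label is a proper suffix of the label of $W$. This can be tested using names. We claim that $V_s$ is then a suffix of the path $W$, provided that

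- ($\alpha$) $V_s$ is not closing, or
- ($\beta$) $s\ge2$ and $V_1$ is closing.

Walk backwards along both paths. An arc into a state other than the root is determined by that state and its letter. So the paths can separate only at the root, which settles ($\alpha$). In case ($\beta$), suppose both are at the root at a point of $V_s$ other than its start. The fitting path visited the root earlier, so it has just spelled a whole word of $D$. A block in $D$ ends at the same position of the segment. One of these two words is a suffix of the other, so they are equal by (N1), and the paths use the same arc. This proves the claim.

Delete suffixes certified by ($\alpha$) or ($\beta$) for as long as possible. Then guess whether some jump $V$ is still a proper suffix. If so, guess $V$, delete it, and continue deleting by ($\alpha$) for as long as possible.

Suppose that a jump $V_1$ is a proper suffix of the result. It must be closing. But then $V_1$, followed by the deleted jumps up to and including $V$, would have certified $V$ by ($\beta$) before we made the guess. This is a contradiction.

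All certificates can be found in time $k^{O(1)}m$, by matching the finished jumps against the raw jump and making one left-to-right pass. $\square$

The *entry point* of a segment is the end of the longest common prefix of all segments with its left marker. It is at or after the end of the head, and its state depends only on the marker. This state is a node: either it is the sink, or two segments leave it by different letters. We guess these $O(k)$ nodes.

**Lemma 10.** *With $O(k^2)$ guesses we can compute jumps such that the path of every segment, from its entry point on, is a known concatenation of jumps.*

*Proof.* We work in phases, starting with no discovered edges. Each phase builds the jumps anew from the raw jumps by Lemma 9, and then tries to *read* every segment from its entry point.

To read an interval $[x,x')$ whose initial and final states have known names, repeat the following while $x<x'$. The current state and the letter at $x$ tell us whether the next arc is a port.

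- If it is not a port, the reading *halts*. The current state is then a node, since the only arc leaving any other named state is a port.
- If it is the port of $e$ and the label of $J_e$ is a prefix of $[x,x')$, advance by $J_e$. By determinism, the segment really follows this path.
- Otherwise the reading *is stuck in $J_e$*. The interval and the label of $J_e$ agree on exactly $j$ initial letters, where $0<j<|J_e|$. The state after $j$ arcs of $J_e$ is named: either it is the state at $x'$, or two different arcs leave it. Guess its name.

When a reading is stuck in $J_e$, abandon it and read the last $|J_e|-j$ letters of $J_e$ in the segment of its sample. This new reading cannot finish, for its last jump would be a proper suffix of $J_e$. If it is stuck in $J_{e'}$, then $e'\prec e$ by (J2), and we proceed in the same way. Hence some reading halts after $O(k)$ restarts.

A halt gives the exact start of an occurrence of an edge whose first arc is not a port. Register this occurrence. We then know the start of the sample of that edge, and we move the port there. This ends the phase. It happens at most once for each edge, so within $O(k)$ phases all segments are read successfully.

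Apart from registration, each phase uses $O(k)$ guesses. Over all phases, Lemmas 6 and 8 are applied $O(k)$ times. The total is $O(k^2)$ guesses. $\square$

## 6 Finding a Reducing Set

A jump may contain many blocks that we know nothing about. However, it contains few blocks of the largest period. Let $p=\max_{d\in D}\mathrm{per}(d)$. If $D$ contains repetitive words of least period $p$, call these the *top* words. Otherwise call all its words of least period $p$ top words.

**Lemma 11.** *With $O(k^2)$ guesses we can compute a* window *for every block that is a top word, and divide these windows into $O(k^2)$* classes, *with the following properties.*

*(a) The blocks of a class are equal, and its windows have the same length and the same displacement from their blocks. We know which classes belong to the same word.*

*(b) If top words are not repetitive, each window is one of the first $p$ positions of its block.*

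*(c) If they are repetitive, each window has length at least $2p$, and lies together with its block in a substring with period $p$.*

*Proof.* By (N3), every block in $D$ ends strictly after the entry point. So its last arc, which determines its word, lies in a jump of the parse from Lemma 10. We form one class for each place in a jump $J_e$ where a top word ends.

Consider such a place in the segment of the sample $[a,b)$ of $e$, with the notation of Lemma 8. The block ends at some $t$ with $b\le t\le y_r$. The sample lies in a block in $D$, so $q\le p$. By Lemma 5(b), no interval of length $2p$ ending at $t$ has a period less than $p$. Therefore:

- If $y_i<t\le y_{i+1}$, then $t<y_i+2p$.
- If $t\le y_0$ and $e$ is not repetitive, then $t>y_0-p$.
- If $t\le y_0$, $e$ is repetitive and $q<p$, then $t<a+2p$.

In these cases $t$ is within $2p$ of one of $O(k)$ known positions. Top words have length at least $p$, so there are $O(k)$ such $t$. For each of them, $O(1)$ guesses locate the block if it is not repetitive, or give a window of length at least $2p$ in its last $4p$ letters if it is.

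In the remaining case, $t\le y_0$ and $e$ is repetitive with $q=p$. The block containing the sample then shows that top words are repetitive. Both $[a,t)$ and the block ending at $t$ have period $p$, and one contains the other. So a window inside the sample satisfies (c). All such blocks except possibly the first lie in $[a,y_0)$, so there are at most $k+1$ of them by Lemma 7.

Wherever the parse uses $J_e$, the whole edge $e$ occurs around the port, and the same words end at the same places of the jump. We can therefore copy the windows to every use of $J_e$. Finally, guess for each class the index of its word in $D$. $\square$

**Lemma 12.** *If top words are not repetitive, $O(k^2)$ guesses give a reducing set.*

*Proof.* Choose a top word $c$. Its blocks are located. Using Lemma 6, align one block from each of its classes with a fixed block equal to $c$. We then know the position at one common offset in every block equal to $c$, and Lemma 2(b) applies. $\square$

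From now on the top words are repetitive. Their blocks may lie deep inside periodic stretches, where there are too many possible positions to guess. We will slide the cuts to obtain another optimal solution, in which the positions can be guessed.

Fix a top word $c$. One of its windows gives us $p$ and the two-way infinite string $Z$ with period $p$ that contains $c$. Fix coordinates on $Z$, and let $t_c\in[0,p)$ be the unknown start of an occurrence of $c$.

Join integers $t<t'$ whenever $Z[t,t')\in D$, and call the connected component of $t_c$ the *chain*. By (N1), at most one word of $D$ starts, and at most one ends, at any integer. So the chain is an increasing path, whose consecutive points delimit words of $D$. We call these intervals *links*. A link is *long* if its length is at least $4p$. Deleting the long links breaks the chain into *clusters*.

**Lemma 13.** *No two chain points are congruent modulo $p$. The long links spell distinct top words. There are at most $k+1$ clusters, each of diameter less than $(4k+1)p$.*

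*Proof.* If two points were congruent, translation by their difference would preserve the chain. Then $c$ would appear as two different links, contrary to Lemma 7. A long link is a top word by Lemma 5(b), and equal long links would start at congruent points by Lemma 5(c). Finally, suppose a cluster starting at $t$ had diameter at least $(4k+1)p$. Lemma 4 would give $Z[t,t+p)\in D^*$, and so $t+p$ would be a chain point. $\square$

A *run* is a maximal interval of a segment that has length at least $2p$ and spells a substring of $Z$. Distinct runs overlap in fewer than $p$ letters. A *placement* of a run is a translation onto an equal substring of $Z$. Any two placements differ by a multiple of $p$.

The cuts of a run include any that lie at its two ends. A placement is *correct* if it sends some cut of the run to a chain point. It then sends all cuts of the run to consecutive chain points. By Lemma 13, a run has at most one correct placement.

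We collect *groups* of runs by the following rules, for as long as they give new groups.

(G1) For each class whose word is a long link, take the runs containing its windows.

(G2) If a collected run contains the last $4p$ letters of a head, take the runs containing these letters in all segments with that head.

(G3) Do the same for the first $4p$ letters of a tail.

Merging groups that share a run, we obtain $O(k^2)$ *bundles*. The *margins* of a collected run are its part before its first cut and its part after its last cut. A *cell* is an interval $[jp,(j+1)p)$ of $Z$.

**Lemma 14.**

*(a) Every collected run has a correct placement. With $O(k)$ guesses we can compute the bundles, and the correct placements in each bundle up to a common multiple of $p$.*

*(b) If the left margin of a collected run has length at least $4p$, then its first cut ends a head, and the run belongs to the group of that head. The symmetric statement holds for tails.*

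*(c) The correct placements send the ends of all collected runs into $O(k^2)$ cells.*

*Proof.* (a) In (G1), place each block on its link. In (G2) and (G3), place the common letters as they are placed in the run that triggered the rule. These placements are correct. Within a group they agree on the windows, the left ends of the runs, or the right ends of the runs, respectively.

Guess which top words are long links, and the sequence of heads and tails to which the rules apply. The runs taken in (G2) all start at the same offset, since the letter preceding them belongs to the head. Every collected run contains a cut, and so extends at least to the end of the head. It therefore cannot start before that offset. Hence the offset is the smallest start of an already collected run in a segment with this head, and we can compute it. Rule (G3) is symmetric. Relative placements are now known within each group, and they propagate through shared runs.

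(b) The block ending at the first cut contains the margin and the letter before the run. By Lemma 5(a) its least period exceeds $3p$, so it is not in $D$. Thus it is a head, and (G2) applies.

(c) By (b), an end of a run is either within $4p$ of a cluster, or is the common end of one of the $O(k)$ groups from (G2) and (G3). Now apply Lemma 13. $\square$

Call the long links and the margins *gaps*. They form a connected multigraph whose vertices are the clusters and the bundles. A long link joins the clusters at its two ends. A margin joins the bundle of its run to the cluster of its cut. A gap is *tight* if its length is less than $4p$.

**Lemma 15.** *Each cluster, and the placements of each bundle, can be translated along $Z$ by a multiple of $p$ so that the tight gaps connect the multigraph. Moving the cuts accordingly gives factorizations with consistent heads and tails. In them, all blocks formerly equal to $c$ spell one word of length at least $3p$, and the other inner blocks take at most $|D|-1$ values.*

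*Proof.* While the tight gaps do not connect the multigraph, take one of their connected components $U$ and a gap leaving $U$. Translate everything in $U$ by $p$, in the direction that shortens this gap, and repeat until some gap leaving $U$ becomes tight. This reduces the number of components, so the process ends. Tight gaps never change, and all other gaps retain length at least $3p$.

Move each cut of a collected run to the position that the new placement sends to its translated chain point. The cut moves by a multiple of $p$, namely the translation of its cluster minus that of its bundle. The cuts of each run stay inside it and keep their order. A cut does not move if its cluster and bundle were initially joined by a tight gap.

In particular, consider a cut belonging to two collected runs. It is less than $p$ from an end of each. In each run, the margin at that end is tight and joins the bundle to the cluster of this cut. So both runs leave the cut in place, and the new cuts are well defined.

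Suppose a block has an end that moves, and that the block is not contained in the run of that end. This end is then the first or last cut of the run, and the adjacent margin was not tight. By Lemma 14(b), the block is a head or tail that has its own group. All its copies meet runs of the same bundle at the same chain point. They therefore gain or lose the same number of periods, and remain equal.

Every other block with a moving end is placed on a link. If that link is not long, both ends move by the same multiple of $p$, and the word is unchanged. Finally, by (G1), *all* blocks equal to the word of a long link are placed on that link. They all become the substring of $Z$ between its translated ends, which has length at least $3p$. Thus each word of $D$ is replaced by a single word. $\square$

**Lemma 16.** *If top words are repetitive, $O(k^2)$ guesses give a reducing set.*

*Proof.* Apply Lemma 15, and then translate everything together so that the cluster of $t_c$ is back in its original place. For each bundle, the algorithm has provisional placements that differ from the final ones by a common multiple of $p$. By Lemma 14(c), it can list the $O(k^2)$ cells that contain run ends under these provisional placements.

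Guess a spanning tree of tight gaps, and traverse it from the cluster of $t_c$, which meets the cell $[0,p)$. For each cluster we determine a cell that it meets, and for each bundle we determine its final placements.

- From a cluster to a cluster, there are $O(k)$ possible cells, by Lemma 13 and tightness.
- From a bundle to a cluster, guess the listed cell of the relevant run end. The cluster meets one of $O(1)$ cells near its final position.
- From a cluster to a bundle, guess the listed cell of the relevant run end, and its final position among $O(k)$ cells. This determines the translation of the bundle.

This takes $O(k^2)$ guesses in all. Under the final placements, every block formerly equal to $c$ starts at $t_c<p$ and has length at least $3p$. In each run containing a window of $c$, take the position that is sent to the point $p$ of $Z$. These positions have a common offset in the new blocks, so they form a reducing set by Lemmas 15 and 2(b). $\square$

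By Lemmas 12 and 16, one of the candidates in Line 3 of SPLIT is reducing whenever $1\le\mathrm{opt}(I)\le k$. By induction on $j$, the call SPLIT$(I,j)$ succeeds exactly when $\mathrm{opt}(I)\le j$. Deleting unused words from the dictionary returned for $I_0$ gives a cover of $S$.

For a fixed sequence of guesses, the construction consists of $k^{O(1)}$ scans, period computations and pattern matchings on strings of total length $O(kN)$. The recursion has depth at most $k$ and makes $O(k^2)$ guesses at each level. So there are $(k\log m)^{O(k^3)}$ branches, each taking time $k^{O(1)}N$. Since $(\log m)^a\le a^{O(a)}m^{\varepsilon}$ for $a\geq 2$ and fixed $\varepsilon>0$, we obtain our main result.

**Theorem 2.** *Over any alphabet,* COMBINATORIAL RANK *can be solved deterministically in time $(k\log m)^{O(k^3)}\cdot N$. For every fixed $\varepsilon>0$ this is at most $2^{O(k^3\log k)}\cdot N^{1+\varepsilon}$. In particular, unweighted* MINIMUM SUBSTRING COVER *with $\ell=\infty$ is fixed-parameter tractable in the size of the cover.*

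The rank of $S$ is at most $\min\{|S|,|\Sigma|\}$, so trying increasing values of $k$ gives the following.

**Corollary 1.** *Computing the rank of a finite set $S\subseteq\Sigma^+$, and hence deciding whether $S$ is elementary, is fixed-parameter tractable in $\min\{|S|,|\Sigma|\}$.*
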